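# An eigenvector proof of the semidefinite representation of matrix geometric means with rational weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $A$ be positive semidefinite, let $B$ be positive definite, and let $p\in(0,1]$ be rational. A theorem of Sagnol states that the weighted geometric mean $B\,\sharp_p\,A$ is the largest element of a set described by a binary tree of linear matrix inequalities. We give a short proof of this theorem, for every ordering of the leaves and for possibly singular $A$. Each matrix inequality is evaluated at one vector, obtained from an eigenvector, and the resulting scalar inequalities are added. The only background needed is the spectral theorem. In particular, we use neither a fixed point argument nor the operator monotonicity of any power or mean. We also include a condensed proof of Sagnol's representation of $\operatorname{trace} f(X)$ for a semidefinite representable function $f$.

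**Keywords:** semidefinite representability, matrix geometric mean, linear matrix inequality, generalized eigenvalue

**AMS Classification:** 90C22, 15A45, 47A64

## 1 Introduction

This article is concerned with describing functions of a symmetric matrix by linear matrix inequalities (LMIs). We write $\mathbb S_m$, $\mathbb S_m^+$ and $\mathbb S_m^{++}$ for the real symmetric, positive semidefinite and positive definite matrices of order $m$. The Löwner order $X\preceq Y$ means that $Y-X\in\mathbb S_m^+$. If $X=\sum_k\lambda_k u_ku_k^T$ is a spectral decomposition and $f$ is a real function defined at the eigenvalues, then $f(X):=\sum_k f(\lambda_k)u_ku_k^T$.

Sagnol [8] studied what happens to a semidefinite representation of a scalar function $f$ when its variables are replaced by symmetric matrices. He showed that one always obtains a representation of $\operatorname{trace} f(X)$. For the function $(a,b)\mapsto a^pb^{1-p}$ with rational $p\in(0,1]$, and its classical representation by a binary tree [2], he proved a much stronger statement. If $A\in\mathbb S_m^+$ and $B\in\mathbb S_m^{++}$, the lifted inequalities define a set whose largest element in the Löwner order is

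$$
B\,\sharp_p\,A:=B^{1/2}\big(B^{-1/2}AB^{-1/2}\big)^pB^{1/2}. \tag{1}
$$

This extremal theorem [8, Theorem 4.4] is our main subject. Its original proof starts from Ando's characterization [1] of the case $p=1/2$, and applies Banach's fixed point theorem in a Riemannian metric on $\mathbb S_m^{++}$.

Other representations were found later by Helton, Nie and Semko [4] for $B=I_m$, and by Fawzi and Saunderson [3] for positive definite $A$ and $B$. Their proofs avoid Riemannian geometry, but they concern specially designed systems of LMIs. They also take as given the Löwner–Heinz inequality or the monotonicity of weighted geometric means. Wang [10] has since reduced the number of LMIs.

We prove the extremal theorem in its original generality without these tools (Theorem 4.3). Suppose that $B=I_m$ and, for the moment, that $A$ is invertible. Every node of the tree has a natural candidate value, which is a power of $A$. Given any feasible tree, we record at each node the least factor by which the candidate must be multiplied to dominate the actual value. A short computation shows that this factor is at most the average of the factors at the two children (Lemma 4.2). Counting the leaves then shows that the factor at the root is at most $1$.

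The idea of passing from two exponents to their midpoint by an eigenvalue estimate comes from Pedersen's proof [6] of the Löwner–Heinz inequality. The factor just described is the gauge from which Thompson's metric [9] is built.

Section 3 treats the trace representation, so that both theorems of [8] are proved here. Section 4 contains the new proof and is independent of Section 3. Section 5 compares the new proof with the earlier ones.

## 2 Preliminaries

We use the terminology of Ben-Tal and Nemirovski [2]. A *semidefinite representation* (SDR) of a set describes it as a projection of the solution set of finitely many LMIs. An SDR of a convex function is an SDR of its epigraph, and for a concave function one takes the hypograph.

For $A\in\mathbb S_m^+$ we set $A^0:=I_m$, even when $A$ is singular. Then $A^sA^t=A^{s+t}$ for all $s,t\ge0$, and for all real $s,t$ if $A$ is positive definite.

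**Definition 2.1** (Largest generalized eigenvalue). For $Z\in\mathbb S_m$ and $M\in\mathbb S_m^{++}$, let

$$
\mu(Z,M):=\lambda_{\max}\big(M^{-1/2}ZM^{-1/2}\big).
$$

We need two properties of this number:

$$
Z\preceq cM\iff \mu(Z,M)\le c\qquad(c\in\mathbb R), \tag{2}
$$

$$
Zv=\mu(Z,M)\,Mv\quad\text{for some } v\neq0. \tag{3}
$$

For (2), multiply $cM-Z$ on both sides by $M^{-1/2}$. For (3), take $v=M^{-1/2}w$, where $w$ is an eigenvector of $M^{-1/2}ZM^{-1/2}$ for its largest eigenvalue.

## 3 From the SDR of a scalar function to the SDR of its trace

Given $F_0,F_X,F_T,F_1,\dots,F_N\in\mathbb S_d$, define for $X,T\in\mathbb S_m$ and $\mathbf Y=(Y_1,\dots,Y_N)\in(\mathbb S_m)^N$

$$
\mathcal L_m(X,T,\mathbf Y):=F_0\otimes I_m+F_X\otimes X+F_T\otimes T+\sum_{i=1}^N F_i\otimes Y_i .
$$

In particular, $\mathcal L_1$ takes scalar arguments. The proof below follows the idea in [8], but working with one eigenvector at a time removes the permutations and perturbation matrices used there.

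**Theorem 3.1** (Sagnol [8, Theorem 3.1]). *Let $J$ be a real interval and let $f:J\to\mathbb R$. Suppose that for all $x\in J$ and $t\in\mathbb R$,*

$$
f(x)\le t\iff\exists\,\mathbf y\in\mathbb R^N:\ \mathcal L_1(x,t,\mathbf y)\succeq0 .
$$

*Then, for all $X\in\mathbb S_m$ with spectrum in $J$ and all $t\in\mathbb R$,*

$$
\operatorname{trace} f(X)\le t\iff\exists\,T\in\mathbb S_m,\ \mathbf Y\in(\mathbb S_m)^N:\quad \mathcal L_m(X,T,\mathbf Y)\succeq0,\quad \operatorname{trace} T\le t .
$$

*Proof.* Write $X=\sum_k\lambda_ku_ku_k^T$, where $u_1,\dots,u_m$ is an orthonormal basis.

Assume that $\operatorname{trace} f(X)\le t$. Choose vectors $\mathbf y^{(k)}$ with $\mathcal L_1(\lambda_k,f(\lambda_k),\mathbf y^{(k)})\succeq0$, and put $T=f(X)$ and $Y_i=\sum_ky_i^{(k)}u_ku_k^T$. Then $\operatorname{trace}T\le t$ and

$$
\mathcal L_m(X,T,\mathbf Y)=\sum_k\mathcal L_1\big(\lambda_k,f(\lambda_k),\mathbf y^{(k)}\big)\otimes u_ku_k^T\succeq0 .
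$$

Conversely, if $T$ and $\mathbf Y$ satisfy the right-hand side, then for each $k$

$$
\mathcal L_1\big(\lambda_k,\ u_k^TTu_k,\ (u_k^TY_iu_k)_i\big)=(I_d\otimes u_k)^T\,\mathcal L_m(X,T,\mathbf Y)\,(I_d\otimes u_k)\succeq0 .
$$

Hence $f(\lambda_k)\le u_k^TTu_k$. Summing over $k$ gives $\operatorname{trace} f(X)\le\operatorname{trace}T\le t$. $\square$

## 4 Extremal representation of $B\,\sharp_p\,A$

We begin with the construction from [8]. Fix $A\in\mathbb S_m^+$, $B\in\mathbb S_m^{++}$ and integers $0<\alpha\le\beta$. Put $p=\alpha/\beta$ and $n=\lceil\log_2\beta\rceil$.

The nodes of the perfect binary tree of depth $n$ are the words $\gamma$ of length at most $n$ in the letters $L,R$. The root is the empty word $\emptyset$, and the leaves are the words of length $n$. Every node $\gamma$ that is not a leaf has the children $\gamma L$ and $\gamma R$. Let $\sigma$ be any labelling of the $2^n$ leaves in which

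$$
\mathsf A\text{ occurs }\alpha\text{ times},\qquad \mathsf B\text{ occurs }\beta-\alpha\text{ times},\qquad \mathsf X\text{ occurs }2^n-\beta\text{ times}. \tag{4}
$$

The set $\mathcal S(\sigma)$ consists of all $X\in\mathbb S_m^+$ for which there are matrices $T_\gamma\in\mathbb S_m$, one for each node, such that

- (i) $T_\emptyset=X$;
- (ii) $T_\gamma=A$, $B$ or $X$ at a leaf labelled $\mathsf A$, $\mathsf B$ or $\mathsf X$, respectively;
- (iii) $\begin{pmatrix}T_{\gamma L}&T_\gamma\\ T_\gamma&T_{\gamma R}\end{pmatrix}\succeq0$ at every non-leaf node $\gamma$.

We attach an *exponent* $e_\gamma\in[0,1]$ to each node. A leaf labelled $\mathsf A$, $\mathsf B$ or $\mathsf X$ has exponent $1$, $0$ or $p$, respectively. At the other nodes, $e_\gamma:=\frac12(e_{\gamma L}+e_{\gamma R})$. The exponent of the root is the average over all leaves, so

$$
e_\emptyset=\frac{\alpha+(2^n-\beta)p}{2^n}=p. \tag{5}
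$$

**Example 4.1.** For $\alpha=2$, $\beta=3$ and $\sigma=(\mathsf A,\mathsf B,\mathsf A,\mathsf X)$, the LMIs are

$$
\begin{pmatrix}A&T_L\\T_L&B\end{pmatrix}\succeq0,\qquad
\begin{pmatrix}A&T_R\\T_R&X\end{pmatrix}\succeq0,\qquad
\begin{pmatrix}T_L&X\\X&T_R\end{pmatrix}\succeq0 .
$$

The exponents are $e_L=\frac12$, $e_R=\frac56$ and $e_\emptyset=\frac23$.

The following lemma turns each LMI into a linear inequality between real numbers.

**Lemma 4.2.** *Let $C\in\mathbb S_m^{++}$, $s,t\in\mathbb R$ and $r=\frac12(s+t)$. If $P,Q,Z\in\mathbb S_m$ satisfy $\begin{pmatrix}P&Z\\Z&Q\end{pmatrix}\succeq0$, then*

$$
2\,\mu(Z,C^r)\le\mu(P,C^s)+\mu(Q,C^t).
$$

*Proof.* By (3), there is $v\ne0$ with $Zv=\mu(Z,C^r)\,C^rv$. Put $u=C^{r-s}v$. Since $2r-s=t$,

$$
u^TC^su=u^TC^rv=v^TC^tv>0 .
$$

Evaluate the quadratic form of the block matrix at $(u,-v)$, and bound $P$ and $Q$ by (2):

$$
0\le u^TPu-2u^TZv+v^TQv\le\Big(\mu(P,C^s)-2\mu(Z,C^r)+\mu(Q,C^t)\Big)\,v^TC^tv .\qquad\square
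$$

**Theorem 4.3** (Sagnol [8, Theorem 4.4]). *Let $A\in\mathbb S_m^+$, $B\in\mathbb S_m^{++}$, and $p=\alpha/\beta$ with integers $0<\alpha\le\beta$. For every labelling $\sigma$ satisfying (4), the matrix $B\,\sharp_p\,A$ belongs to $\mathcal S(\sigma)$, and $X\preceq B\,\sharp_p\,A$ for all $X\in\mathcal S(\sigma)$.*

*Proof.* Apply the invertible congruence $Z\mapsto B^{-1/2}ZB^{-1/2}$ to $A$, $B$, $X$ and all $T_\gamma$. It preserves the Löwner order and conditions (i)–(iii). By (1), we may therefore assume that $B=I_m$, so that $B\,\sharp_p\,A=A^p$.

*Membership.* Take $X=A^p$ and $T_\gamma=A^{e_\gamma}$. Condition (i) holds by (5), and (ii) holds by the definition of the exponents. Condition (iii) holds because, for $s,t\ge0$,

$$
\begin{pmatrix}A^s&A^{(s+t)/2}\\A^{(s+t)/2}&A^t\end{pmatrix}
=\begin{pmatrix}A^{s/2}\\A^{t/2}\end{pmatrix}\begin{pmatrix}A^{s/2}\\A^{t/2}\end{pmatrix}^T\succeq0. \tag{6}
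$$

*Maximality.* Let $X$ and $(T_\gamma)$ satisfy (i)–(iii). Fix $\varepsilon>0$, and put

$$
C=A+\varepsilon I_m,\qquad \mu_\gamma=\mu(T_\gamma,C^{e_\gamma}).
$$

At the $\beta$ leaves labelled $\mathsf A$ or $\mathsf B$ we have $\mu_\gamma\le1$, because $A\preceq C^1$ and $B=C^0$. The other $2^n-\beta$ leaves carry the same matrix and the same exponent as the root, so $\mu_\gamma=\mu_\emptyset$ there. At every non-leaf node, Lemma 4.2 gives $2\mu_\gamma\le\mu_{\gamma L}+\mu_{\gamma R}$. Applying this level by level, we get

$$
2^n\mu_\emptyset\le\sum_{\gamma\text{ leaf}}\mu_\gamma\le\beta+(2^n-\beta)\,\mu_\emptyset .
$$

Thus $\mu_\emptyset\le1$, which by (2) means that $X\preceq(A+\varepsilon I_m)^p$. Letting $\varepsilon\to0$ gives $X\preceq A^p$. $\square$

Conditions (i)–(iii) are linear equations and LMIs in $A$, $B$, $X$ and the $T_\gamma$ jointly. The theorem therefore gives the following representations. The second one, with $B=I_m$, is [8, Corollary 4.6].

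**Corollary 4.4.** *Under the assumptions of Theorem 4.3, for all $Z\in\mathbb S_m$, $t\in\mathbb R$ and real matrices $K$ with $m$ rows,*

$$
\begin{aligned}
Z\preceq B\,\sharp_p\,A&\iff\exists X\in\mathcal S(\sigma):\ Z\preceq X,\\
t\le\operatorname{trace}K^T(B\,\sharp_p\,A)K&\iff\exists X\in\mathcal S(\sigma):\ t\le\operatorname{trace}K^TXK .
\end{aligned}
$$

*Proof.* From left to right, take $X=B\,\sharp_p\,A$. From right to left, use $X\preceq B\,\sharp_p\,A$ and its consequence $K^TXK\preceq K^T(B\,\sharp_p\,A)K$. $\square$

The argument also works when the LMIs are not arranged in a tree. Adapting terminology of Reznick [7] and Wang [10], call a finite set $E$ with $\{0,1\}\subseteq E\subset[0,1]$ *mediated* if every $r\in E\setminus\{0,1\}$ is the midpoint of two elements $r^-<r^+$ of $E$. Fix one such pair for each $r$.

**Proposition 4.5.** *Let $E$ be mediated, $A\in\mathbb S_m^+$ and $B\in\mathbb S_m^{++}$. The system*

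$$
T_0=B,\qquad T_1=A,\qquad\begin{pmatrix}T_{r^-}&T_r\\T_r&T_{r^+}\end{pmatrix}\succeq0\quad\big(r\in E\setminus\{0,1\}\big)
$$

*has the solution $T_r=B\,\sharp_r\,A$. Every solution in symmetric matrices satisfies $T_r\preceq B\,\sharp_r\,A$ for all $r\in E$.*

*Proof.* As before, assume that $B=I_m$. The first assertion is (6). For the second, put $C=A+\varepsilon I_m$ with $\varepsilon>0$, and $\mu_r=\mu(T_r,C^r)$. Let $q$ be the largest point of $E$ at which $r\mapsto\mu_r$ attains its maximum. If $q\notin\{0,1\}$, Lemma 4.2 gives $2\mu_q\le\mu_{q^-}+\mu_{q^+}<2\mu_q$, a contradiction. Hence $\mu_r\le\max(\mu_0,\mu_1)\le1$, that is, $T_r\preceq C^r$ for all $r\in E$. Now let $\varepsilon\to0$. $\square$

Wang [10, Theorem 37] gives such a lift for the mediated sets that he calls successive minimum. They need only $\lceil\log_2\beta\rceil$ block LMIs for a weight with denominator $\beta$.

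**Remark 4.6.** The monotonicity on which the earlier proofs rest is, for rational weights, a consequence of Theorem 4.3. Let $p\in(0,1)$ be rational. The leaves of the tree occur in (iii) only as diagonal blocks, so enlarging $A$ and $B$ can only enlarge $\mathcal S(\sigma)$. Hence $B\,\sharp_p\,A\preceq B'\,\sharp_p\,A'$ whenever $A\preceq A'$ and $B\preceq B'$. The case $B=B'=I_m$ is the Löwner–Heinz inequality with exponent $p$.

## 5 Comparison with earlier proofs

Table 1 lists the scope and the ingredients of each proof for rational $p\in(0,1]$. The papers [3] and [4] also treat rational exponents in $[-1,0]\cup[1,2]$. Those ranges lie outside the extremal theorem of [8] and are not considered here.

| Proof | Scope | Results taken as known | Structure |
|---|---|---|---|
| Sagnol [8] | Every $\sigma$; $A\succeq0$, $B\succ0$ | Ando's extremal property, monotonicity of the geometric mean, convexity and completeness of the Riemannian metric, Banach's theorem | Monotone iteration, identification of the fixed point, separate argument for singular $A$ |
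| Helton, Nie and Semko [4] | Their own LMIs; $A\succeq0$, $B=I_m$ | Löwner–Heinz inequality, Schur complements with pseudoinverses, order reversal under inversion | One recursion for exponents $1/k$, a second for general exponents |
| Fawzi and Saunderson [3, Appendix A] | Their own LMIs; $A,B\succ0$ | Monotonicity and composition rules of weighted means, Schur complements, order reversal under inversion | Three families of exponents, then their combination |
| Section 4 | Every $\sigma$; $A\succeq0$, $B\succ0$ | Spectral theorem | One test vector per LMI, then a sum |

*Table 1: Proofs of semidefinite representations of $B\,\sharp_p\,A$.*

Several parts of Section 4 have antecedents. The feasible tree in the membership step is the one used in [8] for singular $A$. Cancelling the $2^n-\beta$ copies of $\mu_\emptyset$ is Cauchy's device from his proof of the arithmetic–geometric mean inequality. The inequality of Lemma 4.2 could also be deduced from Ando's extremal property and the monotonicity of the geometric mean, although its direct proof needs neither. Comparison principles for related fixed point equations of operator means are obtained by Hiai [5, Lemmas 2.6 and 2.7], using monotone iteration and Thompson's metric.

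The simplification lies in the maximality step. We compare every node directly with a power of the single matrix $C$, so no geometric mean of two unknown matrices is ever formed. The only matrix inverted after the reduction to $B=I_m$ is $C$, and singular nodes therefore need no attention. Finally, the occurrence of $X$ both at the root and at the leaves, which leads to the fixed point argument in [8], is resolved by subtracting a real number from both sides of an inequality.

## References

[1] T. Ando. Concavity of certain maps on positive definite matrices and applications to Hadamard products. *Linear Algebra and its Applications*, 26:203–241, 1979.

[2] A. Ben-Tal and A. Nemirovski. *Lectures on Modern Convex Optimization: Analysis, Algorithms, and Engineering Applications*. SIAM, 2001.

[3] H. Fawzi and J. Saunderson. Lieb's concavity theorem, matrix geometric means, and semidefinite optimization. *Linear Algebra and its Applications*, 513:240–263, 2017. arXiv:1512.03401.

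[4] J. W. Helton, J. Nie, and J. S. Semko. Free semidefinite representation of matrix power functions. *Linear Algebra and its Applications*, 465:347–362, 2015. arXiv:1305.4289.

[5] F. Hiai. Operator means deformed by a fixed point method. arXiv:1711.10170, 2017.

[6] G. K. Pedersen. Some operator monotone functions. *Proceedings of the American Mathematical Society*, 36:309–310, 1972.

[7] B. Reznick. Forms derived from the arithmetic-geometric inequality. *Mathematische Annalen*, 283:431–464, 1989.

[8] G. Sagnol. On the semidefinite representation of real functions applied to symmetric matrices. *Linear Algebra and its Applications*, 439(10):2829–2843, 2013. Statement numbers refer to ZIB-Report 12-50, revised July 2013.

[9] A. C. Thompson. On certain contraction mappings in a partially ordered vector space. *Proceedings of the American Mathematical Society*, 14:438–443, 1963.

[10] J. Wang. Weighted geometric mean, minimum mediated set, and optimal simple second-order cone representation. arXiv:2206.05924, version dated February 2024.
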